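# Guaranteed Insurance of Catastrophic Risks by Small Syndicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A coverage that keeps all insurance companies solvent under all catastrophe scenarios may divide every cell of a region among all companies. We estimate the cost of allowing only one or a few insurers per cell.

Suppose that any $m$ cells can be split into two groups which every scenario hits equally, up to $O(m^\gamma)$ cells, where $0<\gamma<1$. Suppose also that each company's shares sum to at most $n$, where $n\ge1$. We show that every cell can then be given to one of its present insurers so that each company's risks change by $O(n^\gamma)$ times its largest single-cell amount. The bound does not depend on the numbers of companies, cells or scenarios. Its order is optimal whenever the splitting bound is.

We also consider $S$ arbitrary scenarios, assuming that no single-cell amount exceeds the funds of a company insuring that cell. If the premium and the capitals may be raised by a factor $1+\varepsilon$, with $\varepsilon$ small, the number of insurers per cell needed in the worst case has the exact order $\min\{\sqrt S/\varepsilon,\ \varepsilon^{-2}\log(2+\varepsilon^2S)\}$.

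The first result follows from a local principle for discrepancy that holds for arbitrary seminorms. Both are existence results.

## 1 Introduction

Digas, et al. (1998) posed the problem of finding the least premium at which a network of insurers survives every catastrophe in a given set. Each step of their algorithm assigns every cell to one company. The limit is a mixture of such assignments, and in their numerical example every company participates in every cell. In a large market a cell can only be insured by a small syndicate. We ask how much of the guarantee survives this restriction.

For two companies holding equal shares, this is the discrepancy problem for the family of scenarios. Sharp bounds were obtained by Spencer (1985) for arbitrary families and by Matoušek (1995) for geometric ones. Dadush, et al. (2018) treated general norms. Doerr and Srivastav (2003) extended sharp bounds to many participants when all cells are divided in the same proportions.

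Unequal transaction costs give different companies different portfolios. The partial coloring method behind the sharp bounds then makes progress only on average over the companies, and iterating it loses a logarithm of the size of the network. Bounds free of that size follow from linear algebra (Beck and Fiala, 1981; Lenstra, et al., 1990) and from the local lemma (Harris and Srinivasan, 2019), but in general they do not have the sharp order. For $S$ scenarios and accuracy $\varepsilon$, these methods give syndicates of size $O(S/\varepsilon)$ and $O(\varepsilon^{-2}\log(2S/\varepsilon))$.

Our main result is that any sublinear power bound for splitting a single portfolio in two carries over to a whole network, up to a constant factor. No information about the scenarios is needed beyond that bound. We also find the exact order of the syndicate size for $S$ arbitrary scenarios.

We use an idea from the proof of the Komlós conjecture by Guo, et al. (2026), in the form given by Karingula and Lovett (2026): good signs exist if a suitable density is nearly invariant under shifts. This is Lemma 5.1, whose proof we include. The bound $O(\sqrt S/\varepsilon)$ also follows from their theorem. Our contribution is to construct such densities from a discrepancy bound alone and to turn the resulting approximate signs into exact ones (Theorem 5.1), together with Theorem 5.2 and the matching lower bound.

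Section 2 sets up the problem. Section 3 describes the rounding procedure and states its guarantees. Section 4 gives examples and lower bounds. Section 5 proves the general balancing theorems on which the procedure rests.

## 2 Insurance problem with small syndicates

We use the model of Digas, et al. (1998). Cell $i=1,\dots,N$ has value $D_i>0$. Company $j=1,\dots,M$ has capital $K_j>0$ and transaction costs $c_{ij}>0$. A *distribution matrix* $X=(x_{ij})$ has nonnegative entries and unit row sums. We write

$$n_j(X)=\sum_{i=1}^N x_{ij},\qquad n(X)=\max_j n_j(X).$$

A *scenario* is a set $I$ of damaged cells, and $\mathcal I$ is the set of admissible scenarios. At premium $p\ge0$, the risk of company $j$ is

$$r_j^I(p,X)=\sum_{i\in I}D_ix_{ij}+\sum_{i=1}^Nc_{ij}x_{ij}-F_j,\qquad F_j=K_j+p\,n_j(X). \tag{2.1}$$

We call $F_j$ the *funds* of the company. The pair $(p,X)$ *guarantees survival* if all risks are nonpositive. The *syndicate* of cell $i$ is the set of companies with $x_{ij}>0$.

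Let $0\le\gamma<1$ and $b\ge1$. We call $\mathcal I$ *$(b,\gamma)$-splittable* if every nonempty set $A$ of cells admits signs $\xi_i=\pm1$ such that

$$\Big|\sum_{i\in A\cap I}\xi_i\Big|\le b|A|^\gamma\qquad(I\in\mathcal I). \tag{2.2}$$

This condition involves no companies, values or costs. Every $\mathcal I$ satisfies it with $\gamma=0$ if $b$ is at least its hereditary discrepancy.

A cell that no company could bear alone may require an arbitrarily large syndicate. When counting insurers we therefore assume

$$D_i+c_{ij}\le F_j,\quad p\le F_j\qquad\text{whenever }x_{ij}>0. \tag{2.3}$$

Let $k(S,\varepsilon)$ be the least $k$ with the following property. Take any model with at most $S$ scenarios, and any pair $(p,X)$ that guarantees survival and satisfies (2.3). Then some distribution matrix with syndicates of size at most $k$ guarantees survival at premium $(1+\varepsilon)p$ and capitals $(1+\varepsilon)K_j$. The numbers $M$ and $N$ are unrestricted.

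## 3 Rounding procedure

Call a distribution matrix *$q$-integral* if its entries are multiples of $1/q$. A $k$-integral matrix has syndicates of size at most $k$. We reach one by repeated halving, as in Lovász, et al. (1986) and, for assignments, Bansal, et al. (2022).

Fix $X$ and an integer $k\ge1$. For any $q=2^lk$, the matrix $X$ is a convex combination of $q$-integral matrices that differ from it by at most $1/q$ in each entry. Indeed, a section of the unit cube by a hyperplane of integer coordinate sum has integral vertices, and this applies to each row. We start from any matrix in such a combination, with $l$ as large as needed.

Let $Z$ be $q$-integral, where $q=2^lk$ and $l\ge1$. Call an entry *odd* if $qz_{ij}$ is odd. Each row has an even number of odd entries. Pair them within rows, and let $E$ be the set of pairs. For $e\in E$, let $H_e$ be the matrix with $+1$ and $-1$ at the two positions of $e$ and zeros elsewhere. For any signs $\xi_e$, the matrices

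$$Z^\pm=Z\pm\frac1q\sum_{e\in E}\xi_eH_e \tag{3.1}$$

are $(q/2)$-integral distribution matrices with average $Z$. Continuing from both, we represent $X$ as a convex combination of $k$-integral matrices. Zero entries of $X$ stay zero, so no new contracts appear.

It remains to choose the signs. Put

$$\psi(s,\bar s)=\begin{cases}s^\gamma+\log(2+\bar s),&0<\gamma<1,\\ \log^2(2+\bar s),&\gamma=0.\end{cases}$$

The letter $C$ denotes constants that may change from line to line. Theorem 5.1 yields our main statement on insurance.

**Proposition 3.1** *Let $\mathcal I$ be $(b,\gamma)$-splittable, $p\ge0$, $X$ a distribution matrix, and $k\ge1$ an integer. Set*

$$B_j=\max_{i:\,x_{ij}>0}\big(D_i+|c_{ij}-p|\big),\qquad \Delta_j=\frac1k\,\psi\big(kn_j(X),\,kn(X)\big),$$

*with $B_j=0$ for a zero column. Then $X$ is a convex combination of $k$-integral matrices $Y$, each of which satisfies*

$$|r_j^I(p,Y)-r_j^I(p,X)|\le CbB_j\Delta_j,\qquad |n_j(Y)-n_j(X)|\le C\Delta_j \tag{3.2}$$

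*for all $j$ and all $I\in\mathcal I$. The constant $C$ depends only on $\gamma$.*

**Proof.** We ignore zero columns and use the terms defined at the start of section 5. Consider a step (3.1), and let $T_j\xi\in R^N$ be column $j$ of $\sum_e\xi_eH_e$. The seminorms

$$b^{-1}\max_{I\in\mathcal I}\Big|\sum_{i\in I}(T_j\xi)_i\Big|,\qquad \Big|\sum_{i=1}^N(T_j\xi)_i\Big|$$

are $\gamma$-balanced, because distinct pairs meeting column $j$ lie in distinct rows.

We form three tests for company $j$. A pair in row $i$ that meets column $j$ gets weight $D_i/B_j$ with the first seminorm, and weights $(c_{ij}-p)/B_j$ and $1$ with two copies of the second. Other pairs get weight zero. Each pair occurs in at most six tests. Each test of company $j$ has mass at most $qn_j(Z)$, since odd entries are at least $1/q$.

With the signs from Theorem 5.1, the step changes $n_j$ and $r_j^I/(bB_j)$ by at most $Cq^{-1}\psi(qn_j(Z),qn(Z))$.

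Follow one branch of the procedure. Let $z_j$ be the largest value of $kn_j(Z)$ on it, and let $z=\max_jz_j$. If the initial grid is fine enough, the total change of each of these quantities is at most

$$\frac1k+\frac Ck\sum_{l\ge1}2^{-l}\psi(2^lz_j,2^lz)\le\frac Ck\,\psi(z_j,z).$$

In particular, $z_j\le kn_j(X)+C\psi(z_j,z)$. Since $\psi(z,z)=o(z)$, we get $z\le2kn(X)+C$. For $\gamma>0$ we then get $z_j\le2kn_j(X)+C\log(2+kn(X))$. In both cases $\psi(z_j,z)\le Ck\Delta_j$, which proves (3.2). ∎

**Remark 3.1** Let $(p_*,X)$ be an optimal pair, let $\gamma>0$, and suppose that $n_j(X)\ge\theta n$ for all $j$, where $n=n(X)$ and $\theta>0$. For large $kn$, (3.2) gives $n_j(Y)\ge\theta n/2$. Hence $Y$ guarantees survival, with unchanged capitals, at premium

$$p_*+Cb\,(kn)^{\gamma-1}\max_jB_j.$$

Here $C$ and the threshold for $kn$ depend only on $\gamma$ and $\theta$.

**Remark 3.2** The proof allows each company to use its own $(b,\gamma)$-splittable scenario set and its own values of the cells. Since $X$ is an average of the matrices $Y$, one of them has total transaction cost no greater than that of $X$.

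For scenarios with no structure, the answer is as follows.

**Proposition 3.2** *There are absolute constants $c,C>0$ such that, for all $S\ge1$ and $0<\varepsilon\le1/250$,*

$$c\le\frac{k(S,\varepsilon)}{\min\{\sqrt S/\varepsilon,\ \varepsilon^{-2}\log(2+\varepsilon^2S)\}}\le C.$$

**Proof of the upper bound.** Fix $F_j$ at its value for $X$. For company $j$, consider its expenditure under each scenario and its premium income, all divided by $F_j$. These are at most $S+1$ linear forms. By (2.3), their coefficients on the support of $X$ lie in $[0,1]$. Their values at $X$ are at most $1$.

Suppose their values at $Z$ are at most $2$. Then the squared coefficients of each form, summed over odd entries, total at most $2q$. By Theorem 5.2, a step (3.1) can be made so that every form changes by at most $C\omega(2q)/q$, where $\omega$ is defined in (5.2). Replacing $S+1$ by $S$ there only affects $C$.

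Since $\omega(\lambda L)\le\sqrt\lambda\,\omega(L)$ for $\lambda\ge1$, the changes sum to at most $C\omega(k)/k$, including the initial approximation. This is at most $\varepsilon/3$ when $k$ is a sufficiently large constant multiple of the stated minimum. By induction, the forms therefore stay below $2$ throughout.

At the end, each expenditure is at most $(1+\varepsilon/3)F_j$, and the funds are at least $(1-\varepsilon/3)F_j$. Their ratio is at most $1+\varepsilon$. ∎

The lower bound is proved in the next section.

## 4 Illustrations and lower bounds

Matoušek (1995) proved the following. If a family cuts $O(m^d)$ different subsets from every $m$ points, where $d>1$, then it satisfies (2.2) with $b=O(1)$ and $\gamma=\frac12-\frac1{2d}$.

Half-planes have $d=2$, and so do discs of a fixed radius. For these catastrophe footprints, Proposition 3.1 gives each cell to one company at a change in risks of $O(B_jn^{1/4})$, for any $n\ge\max\{1,n(X)\}$. Under the assumptions of Remark 3.1, the premium rises by $O(n^{-3/4}\max_jB_j)$.

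Conversely, suppose that some $m$ cells cannot be split with imbalance below $\Delta$. Let two companies share them equally, with $D_i=1$ and $c_{ij}=p$. Then $n(X)=m/2$, and every $1$-integral matrix changes some risk by at least $\Delta/2$. Thus, for $k=1$ and $\gamma>0$, the order $n^\gamma$ is optimal whenever the order in (2.2) is. For half-planes this is the case (Alexander, 1990).

**Proof of the lower bound in Proposition 3.2.** Let $k=k(S,\varepsilon)$, and take integers $1\le h\le m\le2k$.

Use $M=4k$ companies with $K_j=1$. There are $2m$ *common* cells of value $1$. Each company also has a *private* cell of value $1-m/M$. Put $p=1/N$. Set $c_{ij}=p+3M/\varepsilon$ if $i$ is another company's private cell, and $c_{ij}=p$ otherwise.

A scenario damages all private cells and an $m$-element set $J$ of common cells. The sets $J$ form a family $\mathcal J$, chosen below, which contains two complementary sets. Give each private cell to its owner and share the common cells equally. All risks are then zero, and (2.3) holds.

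Let $Y$ be a matrix provided by the definition of $k$. Its survival conditions imply

$$\sum_{i\in I}D_iy_{ij}+\sum_i(c_{ij}-p)y_{ij}\le1+2\varepsilon.$$

So each company holds at most $\varepsilon/M$ of other companies' private cells, and each owner retains a share of at least $1-\varepsilon$. Consequently,

$$\sum_{i\in J}y_{ij}\le\frac mM+3\varepsilon=\frac mM(1+\eta),\qquad \eta=\frac{12\varepsilon k}{m}. \tag{4.1}$$

Let $V_j$ be the sum of company $j$'s shares in common cells. By (4.1), $V_j\le(2m/M)(1+\eta)$, and the average of the $V_j$ is $2m/M$. The common cells carry at most $2mk=mM/2$ contracts. Hence at least half of the companies participate in at most $m$ of them. One such company has total share

$$V\ge(2m/M)(1-\eta). \tag{4.2}$$

Denote its shares in the common cells by $v_1,\dots,v_{2m}$.

Generate a uniform random $m$-set $J$ by pairing the common cells at random and choosing one cell from each pair. If $d_1,\dots,d_m$ are the absolute differences of $v$ within the pairs, then

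$$\sum_{i\in J}v_i=\frac V2+\frac12\sum_{s=1}^m\pm d_s,$$

with independent signs. At least $m$ of the $v_i$ vanish, so $\mathbb E\sum_sd_s\ge V/2$. Since $\sum_sd_s\le V$, we have $\sum_sd_s\ge V/4$ with probability at least $1/3$.

Fix such a pairing. Following Montgomery-Smith (1990), divide the pairs into $h$ blocks of size at most $2m/h$. By the Paley–Zygmund inequality and symmetry, the signed sum of a block is at least half its Euclidean norm with probability at least $3/32$. These norms sum to at least $(V/4)\sqrt{h/(2m)}$. Therefore

$$\sum_{i\in J}v_i\ge\frac V2(1+\beta),\qquad \beta=\frac1{12}\sqrt{\frac hm}, \tag{4.3}$$

with probability at least $\alpha=\frac13(3/32)^h$.

Inequality (4.3) defines a half-space for the indicator vector of $J$. We use the net theorem (Blumer, et al., 1989): for a finitely supported distribution in $R^d$ and $0<\alpha<1/2$, some $O(d\alpha^{-1}\log(1/\alpha))$ points of its support meet every half-space of probability at least $\alpha$.

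Let $\mathcal J$ consist of such a net and two complementary sets. This family does not depend on $Y$, and $|\mathcal J|\le mA^h$ for an absolute constant $A\ge3$. Now (4.1)–(4.3) give $(1-\eta)(1+\beta)\le1+\eta$, so $\eta\ge\beta/3$. We have proved

$$k\ge\frac{\sqrt{hm}}{432\,\varepsilon}\qquad\text{whenever }1\le h\le m\le2k\text{ and }mA^h\le S. \tag{4.4}$$

For $S\ge A$, take $m=\min\{2k,\lfloor S/A\rfloor\}$ and $h=\min\{m,\lfloor\log_A(S/m)\rfloor\}$. If $m=\lfloor S/A\rfloor$, then (4.4) gives $k\ge c\sqrt S/\varepsilon$.

Otherwise $m=2k$. The case $h=m$ would give $\varepsilon\ge1/216$, which is excluded. Hence $S\le2kA^{h+1}$. With $\kappa=k\varepsilon^2$, (4.4) gives $1\le h\le C\kappa$. So $\varepsilon^2S\le2\kappa A^{2C\kappa}$, and therefore $\log(2+\varepsilon^2S)\le C'\kappa$, as required.

For $S<A$, use $M=2k$, one common cell, private values $1-1/M$, and one scenario damaging all cells. Some company must take at least $1/k$ of the common cell. The argument for (4.1) gives $1/k\le1/(2k)+3\varepsilon$. Thus $k\ge1/(6\varepsilon)\ge c\sqrt S/\varepsilon$. ∎

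## 5 Justification via local balancing

Let $E$ be a finite set, whose elements we identify with the unit vectors of $R^E$. Write $a\circ z$ for the coordinatewise product, and fix $0\le\gamma<1$.

A seminorm on $R^E$ is *$\gamma$-balanced* if every nonempty $A\subset E$ admits signs with $\|\sum_{e\in A}\pm e\|\le|A|^\gamma$. In particular, $\|e\|\le1$. The seminorm $|\sum_ez_e|$ is always $\gamma$-balanced.

A *test* is a $\gamma$-balanced seminorm $\|\cdot\|_j$ together with weights $a_j\in[-1,1]^E$. Its *support* $E_j$ is the support of $a_j$, and its *mass* is $\mu_j=\sum_e|a_{je}|$. A finite family of tests has *multiplicity $t$* if every $e$ lies in at most $t$ supports.

**Theorem 5.1** *For every finite family of tests of multiplicity $t$, there is $\xi\in\{-1,1\}^E$ such that*

$$\|a_j\circ\xi\|_j\le C\,\psi(\mu_j,\mu)\qquad\text{for all }j, \tag{5.1}$$

*where $\mu=\max_j\mu_j$ and $C$ depends only on $\gamma$ and $t$.*

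For $\gamma=0$, at least one logarithmic factor is necessary, by the three-permutations example of Newman, et al. (2012). We do not know whether the second is.

**Theorem 5.2** *Let $A_1,\dots,A_M$ be matrices with at most $S$ rows each, columns indexed by $E$, and entries in $[-1,1]$. Suppose that every row has squared length at most $L$, where $L\ge1$. Suppose also that, for each $e$, at most two of the columns $A_je$ are nonzero. Then there is $\xi\in\{-1,1\}^E$ such that, for all $j$,*

$$|A_j\xi|_\infty\le560\,\omega(L),\qquad \omega(L)=\min\big\{\sqrt S,\ \sqrt{L\log(2+S/L)}\big\}. \tag{5.2}$$

For a probability density $f$, let $\delta_f(v)=\frac12\int|f(z+v)-f(z)|\,dz$. This is a convex function of $f$. The next lemma and its proof follow Karingula and Lovett (2026), after Guo, et al. (2026).

**Lemma 5.1** *Let a density $f$ on $R^d$ vanish outside a bounded convex set $V$. If $\delta_f(6v_e)\le1/3$ for all $e\in E$, then $\sum_e\xi_ev_e\in V-V$ for some signs $\xi_e$.*

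**Proof.** We show that the mean of $f$, plus a suitable signed sum, lies in $\operatorname{conv}\{f>0\}$. We argue by induction on $|E|$, allowing boundedly supported densities on $R^d\times\{0,1\}^r$, with shifts acting on the first factor. For $E=\emptyset$, the mean lies in the convex hull of any set carrying the distribution.

Remove one vector $v$, and add a binary coordinate by setting

$$f'(z,0)=\tfrac12\max\{f(z+3v),f(z-3v)\},$$

$$f'(z,1)=\tfrac12\min\{f(z+3v),f(z-3v)\}.$$

This is a density with the same mean in the old coordinates. The new coordinate has mean $\beta=(1-\delta_f(6v))/2\ge1/3$. Sorting two numbers does not increase $\ell_1$ distances, so $\delta_{f'}\le\delta_f$.

By induction, there are signs for the remaining vectors for which the shifted mean $(z_*,\beta)$ is a convex combination of points where $f'>0$. If such a point is $(z,1)$, then $f>0$ at both points $z\pm3v$. If it is $(z,0)$, then $f>0$ at one of them at least.

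Hence $z_*+sv\in\operatorname{conv}\{f>0\}$ for all $s$ in an interval of half-length $3\beta\ge1$, whose center has absolute value at most $3(1-\beta)\le2$. This interval contains $1$ or $-1$. ∎

We next convert the discrepancy hypothesis into a covering bound.

**Lemma 5.2** *Let $\|\cdot\|$ be $\gamma$-balanced, $|A|=m\ge1$, and $\sum_{e\in A}|a_e|\le\nu$, where $\nu>0$. For every $\rho>0$, the cube $[0,1]^A$ can be covered by at most $\exp(2m/\sqrt\rho)$ closed convex sets, on each of which*

$$\|a\circ(z-z')\|\le2\rho\nu m^{\gamma-1}.$$

**Proof.** Reflecting coordinates preserves balancedness, so we may assume $a\ge0$.

For every $w\in R^A_+$ there is a nonnegative integer vector $w'$ with $\sum w'_e\le\sum w_e$ and $\|w-w'\|\le m^\gamma$. For dyadic $w$, remove the last binary digit using balanced signs, choosing their overall sign so that the coordinate sum does not increase, and repeat. The total error is at most $\sum_{l\ge1}2^{-l}m^\gamma$. The general case follows by approximation from below.

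Apply this to $w=(a\circ z)/s$, where $s=\rho\nu/m$. The sets $\{z:\|a\circ z-sw'\|\le sm^\gamma\}$, with $\sum w'_e\le q=\lfloor m/\rho\rfloor$, cover the cube. If $q=0$, there is one such set. Otherwise their number is

$$\binom{m+q}{m}\le(1+q/m)^m(1+m/q)^q\le\exp(2\sqrt{mq}),$$

because $\log(1+x)\le\sqrt x$. ∎

The key step produces a vector that is small in every test and stays away from zero in *every* coordinate. Put $g(s)=(1+s)^\gamma$ for $\gamma>0$, and $g(s)=\log(2+s)$ for $\gamma=0$.

**Lemma 5.3** *For every finite family of tests of multiplicity $t$, there is $y\in R^E$ such that*

$$\tfrac12\le|y_e|\le\tfrac32\quad(e\in E),\qquad \|a_j\circ y\|_j\le Cg(\mu_j)\quad\text{for all }j,$$

*where $C$ depends only on $\gamma$ and $t$.*

**Proof.** Put $\Lambda=96$ and $\rho=(2688t)^2$. For a constant $C_0$ fixed below, let

$$V_0=\{y:\ |y|_\infty\le\Lambda,\ \|a_j\circ y\|_j\le C_0g(\mu_j)\text{ for all }j\},\qquad V=V_0+[0,\tfrac12]^E.$$

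It suffices to find a density on $V$ with $\delta_f(6e)\le1/3$ for all $e$. Lemma 5.1 then gives a sign vector in $2V_0+[-\frac12,\frac12]^E$, and its component in $2V_0$ is the required $y$.

*Step 1: aggregation.* Suppose no such density exists. The vectors that dominate $(\delta_f(6e))_{e\in E}$ for some density $f$ on $V$ form a convex set. By separation, there are weights $w_e\ge0$, summing to $1$, such that

$$\sum_ew_e\delta_f(6e)\ge\tfrac13\qquad\text{for every density }f\text{ on }V.$$

Increase the weights to positive numbers of the form $2^i$, $i\in\mathbb Z$, with sum at most $5/2$. We obtain a contradiction by constructing $f$ on $V$ with

$$\sum_ew_e\delta_f(6e)\le\tfrac18\sum_ew_e. \tag{5.3}$$

*Step 2: sets of large volume.* Partition $E$ into classes $A$ on which the weight has a constant value $w_A$, distinct for distinct classes. Put $m_{jA}=|A\cap E_j|$.

For each $j$ and each $l\ge0$, list the classes with $2^l\le m_{jA}<2^{l+1}$ in decreasing order of weight, as $A_0,A_1,\dots$. Set $\rho_{jA_r}=2^{-r}\rho$. Since the weights are distinct powers of two,

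$$w_{A_r}m_{jA_r}\le2^{1-r}w_{A_0}m_{jA_0}. \tag{5.4}$$

For each class $A$ and each test meeting it, apply Lemma 5.2 on $A\cap E_j$, with parameters $\rho_{jA}$ and $\nu=\min\{m_{jA},\mu_j\}$. Extend the covering sets to cylinders in $[0,1]^A$, and intersect one from each cover. Some intersection $\Omega_A$ is a convex body of volume at least $\exp(-\theta_A)$, where

$$\theta_A=\sum_{j:\,m_{jA}>0}\frac{2m_{jA}}{\sqrt{\rho_{jA}}}.$$

For a fixed $j$, different lists have different leading classes. Using (5.4) and $4\sum_{r\ge0}2^{-r/2}<14$, we obtain

$$\sum_Aw_A\theta_A\le\frac{14}{\sqrt\rho}\sum_j\sum_{e\in E_j}w_e\le\frac{14t}{\sqrt\rho}\sum_ew_e. \tag{5.5}$$

Translate each $\Omega_A$ so that it contains zero. For $y\in\prod_A\Lambda\Omega_A$, Lemma 5.2 and the triangle inequality give

$$\|a_j\circ y\|_j\le\Lambda\sum_{l\ge0}\sum_{r\ge0}2^{1-r}\rho\,\min\{1,2^{-l}\mu_j\}\,2^{(l+1)\gamma}\le C_0g(\mu_j).$$

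This fixes $C_0$ in terms of $\gamma$ and $t$ only. Thus $\prod_A\Lambda\Omega_A\subset V_0$.

*Step 3: thickening.* Let $Q_A(s)=\Lambda\Omega_A+[0,s]^A$. Its volume is a polynomial in $s$. It is at least $\Lambda^{|A|}\exp(-\theta_A)$ at $s=0$, and at most $(\Lambda+\frac12)^{|A|}$ at $s=\frac12$. Hence, at some $s_A\in(0,\frac12)$,

$$\frac{d}{ds}\log\operatorname{vol}Q_A(s)\le2\theta_A+\frac{|A|}\Lambda. \tag{5.6}$$

Write $Q_A=Q_A(s_A)$, and let $P_e$ be the $(|A|-1)$-dimensional volume of its projection along $e$. Adding a segment of length $s$ parallel to $e$ increases the volume of $Q_A$ by $sP_e$. The volume of a Minkowski sum is a polynomial in the lengths of the added segments, so the left side of (5.6) equals $\sum_{e\in A}P_e/\operatorname{vol}Q_A$.

Let $f$ be the uniform density on $\prod_AQ_A\subset V$. For $e\in A$, convexity gives $\delta_f(6e)\le6P_e/\operatorname{vol}Q_A$. By (5.5) and (5.6),

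$$\sum_ew_e\delta_f(6e)\le\Big(\frac{168t}{\sqrt\rho}+\frac6\Lambda\Big)\sum_ew_e=\tfrac18\sum_ew_e.$$

This is (5.3). ∎

**Proof of Theorem 5.1.** We move a point $u\in(-1,1)^E$, starting at zero. Put

$$\sigma_e=1-u_e^2,\qquad \Phi_j=\sum_e|a_{je}|\sqrt{\sigma_e}.$$

Initially $\Phi_j=\mu_j$.

In each round, form two tests for every $j$. The first has seminorm $\|\cdot\|_j$ and weights $a_{je}\sigma_e$. The second has seminorm $|\sum_ez_e|$ and weights $|a_{je}|u_e\sqrt{\sigma_e}$. Both have mass at most $\Phi_j$, and the family has multiplicity $2t$. Take $y$ from Lemma 5.3 and set

$$u'=u+\tfrac14\,\sigma\circ y.$$

The first test gives

$$\|a_j\circ(u'-u)\|_j\le Cg(\Phi_j). \tag{5.7}$$

Coordinate $e$ moves by at least $\sigma_e/8$ and at most $3\sigma_e/8\le\frac34(1-|u_e|)$. So $u'\in(-1,1)^E$. Every $v$ between $u_e$ and $u'_e$ satisfies $1-v^2\le2\sigma_e$. The second derivative of $\sqrt{1-v^2}$ is $-(1-v^2)^{-3/2}$, and Taylor's formula gives

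$$\sqrt{1-(u'_e)^2}\le\sqrt{\sigma_e}-\tfrac14u_e\sqrt{\sigma_e}\,y_e-\tfrac1{400}\sqrt{\sigma_e}.$$

Multiply by $|a_{je}|$ and sum over $e$. The second test controls the linear term. Since $g(s)=o(s)$, we get

$$\Phi'_j\le\big(1-\tfrac1{400}\big)\Phi_j+Cg(\Phi_j)\le\big(1-\tfrac1{800}\big)\Phi_j+C_1.$$

Thus, after $r$ rounds,

$$\Phi_j\le\big(1-\tfrac1{800}\big)^r\mu_j+800C_1\qquad\text{for all }j\text{ simultaneously}.$$

Stop after $O(\log(2+\mu))$ rounds, when every $\Phi_j$ is at most $800C_1+1$. Summing (5.7) over the rounds gives $\|a_j\circ u\|_j\le C\psi(\mu_j,\mu)$.

Finally, let $\xi_e$ be a sign nearest to $u_e$. Since $\|e\|_j\le1$,

$$\|a_j\circ(\xi-u)\|_j\le\sum_e|a_{je}|(1-|u_e|)\le\Phi_j\le C.$$

This proves (5.1). ∎

**Proof of Theorem 5.2.** Put $R=140\,\omega(L)$, and consider one matrix $A=A_j$. Let $\chi$ truncate each coordinate to $[-R,R]$. Define

$$W=\chi(AG)+U.$$

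Here $G$ has independent centered Gaussian coordinates of variance $36^2$. The vector $U$ is independent of $G$ and has independent coordinates with density $R^{-1}\cos^2(\pi z/(2R))$ on $[-R,R]$.

This density has Fisher information $\pi^2/R^2$. By the Cauchy–Schwarz inequality, shifting $U$ by a vector $v$ changes its law by at most $\pi|v|_2/(2R)$ in total variation.

Fix $e$, and put $G'=G+6e$. The laws of $G$ and $G'$ are within $1/12$ in total variation. We have

$$W+6Ae=\chi(AG')+v+U,\qquad v=6Ae+\chi(AG)-\chi(AG').$$

Each $|v_s|$ is at most $6$, and $v_s=0$ unless $|(AG)_s|>R-6$. That event has probability at most

$$P=\exp\Big(-\frac{(R-6)^2}{2\cdot36^2L}\Big).$$

Conditioning on $G$, we find that the laws of $W$ and $W+6Ae$ are within $\frac1{12}+3\pi\sqrt{SP}/R$ in total variation.

If $\omega(L)=\sqrt S$, the second term is below $1/12$ because $P\le1$. Otherwise $R-6\ge51\,\omega(L)$, so $P\le L/S$. Since $R\ge116\sqrt L$ in this case, the second term is again below $1/12$.

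Take the product of these laws over $j$. It has a density supported in the cube of radius $2R$. The shift by $6(A_je)_j$ affects at most two factors, so it changes the product by at most $1/3$. Lemma 5.1 gives signs with $|A_j\xi|_\infty\le4R$ for all $j$. ∎
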